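\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}

\title{\LARGE \bf The Price of Sparse Sampling:\\ An Entropy Law for Robust Estimation of Smooth Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much robustness a state estimator must give up when it may take only $\rho$ scalar output samples per time step. We consider $C^2$ discrete-time systems on compact sets that are exponentially detectable when every output is measured. The measurement noise is additive, and the undisturbed dynamics map the state set into its interior. Over all deterministic causal choices of sampling times and estimator, the smallest worst-case gain from small disturbances to the estimation error is $\exp((H+o(1))/\rho)$ as $\rho\to0$. Here $H$ is the maximal volume growth rate of the linearized dynamics, which does not depend on the sensor. The exponent is attained by sample-based moving horizon estimation (MHE) with a self-triggered sampling rule. This estimator is robustly globally exponentially stable, and no sample-based detectability condition has to be verified. For disturbances of every admissible size, the optimal exponent lies between $H$ and $2H$, and neither of the factors $1$ and $2$ can be improved.
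\end{abstract}

\section{INTRODUCTION}
Moving horizon estimation (MHE) reconstructs the state of a system by fitting a model trajectory to recent data. When the output is measured at every step, its robust stability follows from incremental input/output-to-state stability (i-IOSS) \cite{Knu23,Sch23}. This detectability property is also necessary for robust estimation \cite{All21,Knu23}, and it can be certified by matrix inequalities \cite{Sch23}.

In many applications each measurement has a cost, for instance because it requires a blood test. Krauss, Lopez and M\"uller \cite{KraMHE} designed a sample-based MHE for this situation. They proved robust global exponential stability (RGES), provided that the system is sample-based exponentially i-IOSS with respect to the given schedule (see also \cite{Kra25}). For linear systems this hypothesis follows from rank conditions \cite{Kra22,KraMHE}. For nonlinear systems they point out that it can be hard to check. Their simulations also show the error growing as samples become rarer. This leaves a basic design question: how many samples does a prescribed robustness require, and when should they be taken?

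Several lines of work bear on this question. Event-triggered MHE \cite{KraET} needs only ordinary exponential i-IOSS, but it reads the sensor at every step and economizes on transmissions. Variance-based triggering \cite{Tri14} selects measurements of linear systems by a Riccati recursion. Sharp sample counts for minimax reconstruction of linear systems on a fixed window are given in \cite{Bar26}. Data-rate theorems express the bit rate needed for estimation through the unstable eigenvalues \cite{Tat04} or, for nonlinear systems, through the restoration entropy \cite{Mat19,Kaw21}. There, a freely designed encoder decides what to send, and in \cite{Mat19,Kaw21} it sees the whole state. Related instability measures limit sampled and quantized linear control \cite{Eli01} and nonlinear observation over erasure channels \cite{Diw13}. In our problem there is no encoder. The sensor is fixed and noisy, it may be blind for long periods, and the only freedom is when to read it.

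This paper answers the question in the limit of sparse sampling, for $C^2$ exponentially detectable systems on compact sets under an interiority condition. Let $\gamma^*(\rho)$ and $\Gamma^*(\rho)$ be the best worst-case disturbance gains achievable with $\rho$ scalar samples per step, for small and for arbitrary admissible disturbances, respectively. We prove that, as $\rho\to0$,
\begin{gather*}
\rho\ln(1+\gamma^*(\rho))\to H,\\
H-o(1)\le\rho\ln(1+\Gamma^*(\rho))\le 2H+o(1),
\end{gather*}
where $H$ is the entropy defined in (\ref{eq:H}). To this end, we equip the MHE of \cite{KraMHE} with a sampling rule, bound the number of samples, and establish RGES (Section~\ref{sec:scheme}). A converse valid for all estimators completes the law (Section~\ref{sec:law}). Finally, we construct real analytic systems whose global exponent is arbitrarily close to $2H$. We also show that the law fails for preassigned schedules and for systems that are merely Lipschitz (Section~\ref{sec:ex}).

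\section{PRELIMINARIES AND SETUP}
Intervals of time indices contain integers only, and $\|\cdot\|$ is the Euclidean or the spectral norm. For $A\in\mathbb R^{n\times n}$ with singular values $\sigma_1\ge\dots\ge\sigma_n$, let
\[
\omega(A):=\max_{0\le k\le n}\sigma_1\cdots\sigma_k=\prod_{i=1}^n\max\{1,\sigma_i\}.
\]
This is the largest factor by which $A$ expands volumes of any dimension. Hence $\omega(AA')\le\omega(A)\omega(A')$.

We study systems of the form
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t,u_t,d_t),\qquad y_t=h(x_t,u_t)+v_t.
\end{equation}
The state lies in $\mathbb X\subset\mathbb R^n$ and the known input in $\mathbb U\subset\mathbb R^{n_u}$. The disturbance $w=(d,v)$ lies in $\mathbb D\times\mathbb V\subset\mathbb R^{n_d}\times\mathbb R^p$. All four sets are compact, $0\in\mathbb D$, $0\in\operatorname{int}\mathbb V$, and $f(\mathbb X\times\mathbb U\times\mathbb D)\subseteq\mathbb X$. We set $D:=\max\{1,\operatorname{diam}\mathbb X\}$. A trajectory with $w=0$ is called nominal. For two trajectories with the same input, we write $\Delta x=x-\tilde x$ and $\Delta y=y-\tilde y$.

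\begin{ass}[Smoothness]\label{ass:smooth}
The maps $f$ and $h$ are defined and $C^1$ on the ambient Euclidean spaces.
\end{ass}

We fix $L\ge1$ that bounds $\|\partial_xf\|$, $\|\partial_df\|$ and $\|\partial_xh\|$ on the convex hulls of the above sets. The next assumption concerns the fully measured system and involves no schedule.

\begin{ass}[Exponential detectability]\label{ass:det}
There are $c\ge1$ and $\lambda\in(0,1)$ such that any two trajectories with the same input satisfy, for all $t\ge0$,
\begin{align}
&\|\Delta x_t\|^2\le c\lambda^t\|\Delta x_0\|^2\label{eq:det}\\
&\quad+c\sum_{j=0}^{t-1}\lambda^{t-j-1}\big(\|w_j\|^2+\|\tilde w_j\|^2+\|\Delta y_j\|^2\big).\nonumber
\end{align}
\end{ass}

Exponential i-IOSS is the same bound with $\|w_j-\tilde w_j\|^2$ in place of $\|w_j\|^2+\|\tilde w_j\|^2$, so it implies Assumption~\ref{ass:det}. Note that $\lambda$ can always be increased.

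\begin{defi}[Scheme and rate]
A \emph{scheme} is a deterministic rule with the following structure. From a prior $\hat x_0\in\mathbb X$, the inputs before time $t$ and the samples taken before time $t$, it computes an estimate $\hat x_t$. From the same data and $u_t$, it selects a set $K_t\subseteq\{1,\dots,p\}$. It then receives the components $y_{t,i}$, $i\in K_t$. The scheme has \emph{rate} $\rho$ if there is $N_0$ such that $\sum_{j<t}|K_j|\le\rho t+N_0$ for all $t$, all priors and all trajectories.
\end{defi}

Thus the sampling is self-triggered: an output that is not sampled is never seen, even by the sampling rule. We denote the estimation error by $e_t:=x_t-\hat x_t$.

\begin{defi}[RGES, cf.\ \cite{KraMHE}]
A scheme is RGES if there are $C_x,C_w>0$ and $\lambda_x,\lambda_w\in[0,1)$ such that, for all priors, trajectories and $t\ge0$,
\[
\|e_t\|\le C_x\lambda_x^t\|e_0\|+C_w\sum_{j=0}^{t-1}\lambda_w^{t-j-1}\|w_j\|.
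\]
\end{defi}

\begin{defi}[Gains]
The \emph{global gain} $\Gamma$ of a scheme is the infimum of all $\bar\gamma\ge0$ for which there is $\bar C\ge1$ with
\begin{equation}\label{eq:gain}
\|e_t\|\le\bar C\|e_0\|+\bar\gamma\max_{j<t}\|w_j\|
\end{equation}
for all priors, trajectories and $t\ge1$. The \emph{small-signal gain} $\gamma$ is defined in the same way, except that (\ref{eq:gain}) is required only when $\|e_0\|$ and all $\|w_j\|$ are at most some $\varepsilon_0>0$. The infima of $\Gamma$ and $\gamma$ over all schemes of rate $\rho$ are denoted by $\Gamma^*(\rho)$ and $\gamma^*(\rho)$.
\end{defi}

An RGES scheme satisfies $\gamma\le\Gamma\le C_w/(1-\lambda_w)$.

\begin{rem}\label{rem:nec}
Assumption~\ref{ass:det} is necessary for the existence of an RGES scheme of any rate, by a variant of the argument in \cite{All21,Knu23}. Given two trajectories on $[0,t]$, put $z_j=h(x_j,u_j)-h(\tilde x_j,u_j)$. Let $\mathbb V$ contain the ball of radius $\bar v>0$ about $0$, and let $s\in[0,t]$ be minimal with $\|z_j\|\le\bar v$ on $[s,t-1]$. Restart both trajectories at time $s$, with measurement noises $0$ and $z_j$. Their outputs now agree, so the prior $x_s$ yields the same estimates for both. Hence
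\begin{align*}
\|\Delta x_t\|&\le C_x\lambda_x^{t-s}\|\Delta x_s\|\\
&+C_w\sum_{j=s}^{t-1}\lambda_w^{t-j-1}(\|d_j\|+\|\tilde d_j\|+\|z_j\|).
\end{align*}
If $s>0$, then $\|\Delta x_s\|\le D\|z_{s-1}\|/\bar v$. Since $\|z_j\|\le\|\Delta y_j\|+\|w_j\|+\|\tilde w_j\|$, squaring and the Cauchy--Schwarz inequality give (\ref{eq:det}).
\end{rem}

Finally, let $\varphi_t(x,\mathbf u)$ be the nominal state at time $t$ with initial state $x$ and input sequence $\mathbf u$, and put
\[
\Omega_t:=\max_{x\in\mathbb X,\ \mathbf u\in\mathbb U^t}\omega\big(\partial_x\varphi_t(x,\mathbf u)\big).
\]
Since $1\le\Omega_{s+t}\le\Omega_s\Omega_t$, the \emph{entropy}
\begin{equation}\label{eq:H}
H:=\lim_{t\to\infty}\frac{\ln\Omega_t}{t}=\inf_{t\ge1}\frac{\ln\Omega_t}{t}\ge0
\end{equation}
exists, and every $t$ provides an upper bound for it. Without inputs, (\ref{eq:H}) is the singular value expression for the restoration entropy, which can be estimated with Riemannian metrics \cite{Mat19,Kaw21}. We use only the definition.

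\section{SAMPLE-BASED MHE WITH SELF-TRIGGERED SAMPLING}\label{sec:scheme}
Throughout this section, Assumptions~\ref{ass:smooth} and~\ref{ass:det} hold. The design parameters are a threshold $\theta\ge1$ and integers $1\le B<T\le M$. Put $q_k:=kT+B$. The $k$th period, $k\ge0$, consists of the \emph{burst} $[kT,q_k-1]$ and the \emph{sparse phase} $[q_k,(k+1)T-1]$.

During a burst, all outputs are sampled. Bursts remove large errors, and they will use only a small share of the samples. During a sparse phase, we apply variance-based triggering \cite{Tri14} to the linearization along the estimates. Let
\[
A_j:=\partial_xf(\hat x_j,u_j,0),\qquad C_j:=\partial_xh(\hat x_j,u_j),
\]
let $C_{j,i}$ be the $i$th row of $C_j$, and initialize $P_{q_k}:=I$. At each time $j$ of the phase, proceed as follows.
\begin{enumerate}
\item Set $P:=P_j$ and $K_j:=\emptyset$.
\item For $i=1,\dots,p$: if $C_{j,i}PC_{j,i}^\top>\theta^2$, add $i$ to $K_j$ and replace $P$ by $(P^{-1}+C_{j,i}^\top C_{j,i})^{-1}$.
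\item Set $P_j^+:=P$ and $P_{j+1}:=\lambda^{-1}A_jP_j^+A_j^\top+I$.
\end{enumerate}
An update in step 2 decreases $P$, divides its determinant by $1+C_{j,i}PC_{j,i}^\top$, and leaves $C_{j,i}PC_{j,i}^\top<1$. Therefore $P_j\succeq I$ and
\begin{gather}
C_{j,i}P_j^+C_{j,i}^\top\le\theta^2\quad\text{for all }i,\label{eq:trig}\\
\det P_j^+\le\theta^{-2|K_j|}\det P_j.\label{eq:drop}
\end{gather}

The estimator is that of \cite{KraMHE}, with the output cost restricted to the sampled components and with discount factor $\eta:=2^{-1/T}$. If $K_{t-1}=\emptyset$, then $\hat x_t:=f(\hat x_{t-1},u_{t-1},0)$. Otherwise, put $r:=\max\{0,t-M\}$ and minimize
\begin{align}
&\eta^{t-r}\|\tilde x_r-\hat x_r\|^2\label{eq:cost}\\
&+\sum_{j=r}^{t-1}\eta^{t-j-1}\Big(\|\tilde w_j\|^2+\sum_{i\in K_j}|\tilde y_{j,i}-y_{j,i}|^2\Big)\nonumber
\end{align}
over all trajectories of (\ref{eq:sys}) on $[r,t]$ with the applied input. Global minimizers exist by compactness. We select one by any fixed rule and let $\hat x_t\in\mathbb X$ be its final state.

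\subsection{NUMBER OF SAMPLES}
We count samples by following $\det P_j$, a device familiar from linear bandits and online row sampling \cite{Abb11,Coh16}. The entropy enters because the estimates form an exact nominal trajectory between samples, however large the error is.

\begin{prop}\label{prop:count}
Let $\zeta>0$ and $\lambda^{-n/2}\le e^\zeta$. There is $c_0\ge0$, independent of $\theta,B,T,M$, such that the number $N$ of samples in any sparse phase always satisfies
\begin{equation}\label{eq:count}
N(\ln\theta-c_0)\le(H+3\zeta)T+c_0.
\end{equation}
\end{prop}
\begin{proof}
At any time $j$ of the phase, $(P_j^+)^{-1}\preceq(1+L^2)I$. By Sylvester's determinant identity and (\ref{eq:drop}),
\begin{align}
\det P_{j+1}&=\det P_j^+\,\det\big((P_j^+)^{-1}+\lambda^{-1}A_j^\top A_j\big)\nonumber\\
&\le c_1\theta^{-2|K_j|}\det P_j,\label{eq:step}
\end{align}
where $c_1:=(1+L^2+L^2/\lambda)^n$.

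Now suppose that no sample is taken on a part $[s,s+l-1]$ of the phase. For $s\le i\le j\le s+l$, put $\Psi_{j,i}:=\lambda^{-(j-i)/2}A_{j-1}\cdots A_i$, with $\Psi_{i,i}=I$. Choose $c_2\ge1$ with $\Omega_t\le c_2e^{(H+\zeta)t}$ for all $t$. Since $\hat x_s,\dots,\hat x_{s+l}$ is a nominal trajectory,
\[
\omega(\Psi_{j,i})\le c_2e^{(H+2\zeta)(j-i)}.
\]
Write $P_s=YY^\top$, where the columns of $Y$ are orthogonal and have length at least one. Then $P_{s+l}=ZZ^\top$ with
\[
Z=\begin{bmatrix}\Psi_{s+l,s}Y&\Psi_{s+l,s+1}&\cdots&\Psi_{s+l,s+l}\end{bmatrix}.
\]
Any $n$ columns of $Z$ have the form $\Psi_{s+l,i_k}z_k$ with $i_1\le\dots\le i_n$ and $\prod_k\|z_k\|\le(\det P_s)^{1/2}$. Their parallelepiped can be built in stages: transport $z_1$ from time $i_1$ to $i_2$, adjoin $z_2$, transport both to $i_3$, and continue up to time $s+l$. Adjoining $z_k$ multiplies the volume by at most $\|z_k\|$. There are $n$ transports, of total duration at most $l$. So every $n\times n$ minor of $Z$ has modulus at most $c_2^ne^{(H+2\zeta)l}(\det P_s)^{1/2}$. The Cauchy--Binet formula gives
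\begin{align}
\det P_{s+l}&\le(n(l+1))^nc_2^{2n}e^{2(H+2\zeta)l}\det P_s\nonumber\\
&\le c_3e^{2(H+3\zeta)l}\det P_s,\label{eq:free}
\end{align}
with $c_3\ge1$ independent of $l$.

The phase splits into at most $N$ sampling instants and at most $N+1$ stretches without samples. Applying (\ref{eq:step}) to the former and (\ref{eq:free}) to the latter yields
\[
1\le\det P_{(k+1)T}\le(c_1c_3)^{N+1}\theta^{-2N}e^{2(H+3\zeta)T}.
\]
This is (\ref{eq:count}) with $c_0=\frac12\ln(c_1c_3)$.
\end{proof}

\subsection{STABILITY ANALYSIS}
Put $\nu:=(1-\lambda)/(6\theta\sqrt{cp})$. By uniform continuity, we can choose $\delta\in(0,1]$ such that
\begin{equation}\label{eq:delta}
\begin{aligned}
\|\partial_xf(x,u,0)-\partial_xf(x',u,0)\|&\le\nu,\\
\|\partial_xh(x,u)-\partial_xh(x',u)\|&\le\nu
\end{aligned}
\end{equation}
for all $u\in\mathbb U$ and all $x,x'$ in the convex hull of $\mathbb X$ with $\|x-x'\|\le2\delta$. Define
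\[
g:=L\theta\sqrt{72cp/(1-\lambda)},\qquad\varepsilon:=\delta/g.
\]
From now on, $x$ is the true trajectory and $K_j$ are the sets that the scheme selects along it. For a second trajectory $\tilde x$ with the same input, let
\[
b_j:=\|w_j\|^2+\|\tilde w_j\|^2+\sum_{i\in K_j}|\Delta y_{j,i}|^2.
\]
The following lemma shows that, while the estimates are accurate, the sampling rule produces a sample-based detectability bound. Its constant does not depend on the length of the phase.

\begin{lem}\label{lem:local}
Let $q_k\le s\le t\le(k+1)T$, and suppose that $\|e_j\|\le\delta$ for $j\in[s,t-1]$. For a trajectory $\tilde x$ on $[s,t]$ with the same input, put $F:=\|\Delta x_s\|^2+\sum_{j=s}^{t-1}b_j$. Then
\begin{align}
\|\Delta x_t\|^2&\le g^2F&&\text{if }F\le\varepsilon^2,\label{eq:loc}\\
\|\Delta x_t\|^2&\le(D/\varepsilon)^2F&&\text{in all cases}.\label{eq:glob}
\end{align}
\end{lem}
\begin{proof}
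We combine the usual Lyapunov function of the extended Kalman filter (cf.\ \cite{Rei99}) with the right-hand side of (\ref{eq:det}). Let
\[
V_j:=\Delta x_j^\top P_j^{-1}\Delta x_j,\quad V_j^+:=\Delta x_j^\top(P_j^+)^{-1}\Delta x_j.
\]
Further, let $S_s:=\|\Delta x_s\|^2$ and
\[
S_{j+1}:=\lambda S_j+\|w_j\|^2+\|\tilde w_j\|^2+\|\Delta y_j\|^2.
\]
By (\ref{eq:det}), $\|\Delta x_j\|^2\le cS_j$.

Consider a time $j\in[s,t-1]$ with $\|\Delta x_j\|\le\delta$, and write
\[
\Delta x_{j+1}=A_j\Delta x_j+\xi_j,\qquad\Delta y_j=C_j\Delta x_j+\chi_j.
\]
The segment from $x_j$ to $\tilde x_j$ lies within distance $2\delta$ of $\hat x_j$. By (\ref{eq:delta}), both $\|\xi_j\|$ and $\|\chi_j\|$ are at most $\nu\|\Delta x_j\|+L(\|w_j\|+\|\tilde w_j\|)$. Their squares are thus at most
\[
R_j:=2c\nu^2S_j+4L^2b_j.
\]
It follows that
\begin{align*}
V_j^+&=V_j+\sum_{i\in K_j}(C_{j,i}\Delta x_j)^2\\
&\le V_j+2b_j+2R_j\le V_j+3R_j.
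\end{align*}
Next, $P_{j+1}=ZZ^\top$ and $\Delta x_{j+1}=Zz$, where
\begin{align*}
Z&=\begin{bmatrix}\lambda^{-1/2}A_j(P_j^+)^{1/2}&I\end{bmatrix},\\
z&=\big(\lambda^{1/2}(P_j^+)^{-1/2}\Delta x_j,\ \xi_j\big).
\end{align*}
Since $Z^\top(ZZ^\top)^{-1}Z$ is an orthogonal projection,
\begin{equation}\label{eq:V}
V_{j+1}\le\|z\|^2=\lambda V_j^++\|\xi_j\|^2\le\lambda V_j+4R_j.
\end{equation}
By (\ref{eq:trig}), $(C_{j,i}\Delta x_j)^2\le\theta^2V_j^+$ for every $i$, sampled or not. Hence $\|\Delta y_j\|^2\le2p\theta^2V_j^++2R_j$, and
\begin{equation}\label{eq:S}
S_{j+1}\le\lambda S_j+2p\theta^2V_j+9p\theta^2R_j.
\end{equation}
Let $\alpha:=(1-\lambda)/(2p\theta^2)$ and $W_j:=V_j+\alpha S_j$. The choice of $\nu$ gives $18c\nu^2=(1-\lambda)\alpha$. So (\ref{eq:V}) and (\ref{eq:S}) imply
\begin{equation}\label{eq:W}
W_{j+1}\le V_j+\lambda\alpha S_j+9R_j=W_j+36L^2b_j.
\end{equation}

Suppose that $F\le\varepsilon^2$. We have $W_s\le2\|\Delta x_s\|^2$. If (\ref{eq:W}) holds at the times $s,\dots,j-1$, then $W_j\le36L^2F$, and therefore
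\[
\|\Delta x_j\|^2\le cW_j/\alpha\le g^2F\le\delta^2.
\]
Thus (\ref{eq:W}) also holds at time $j$ if $j<t$, and (\ref{eq:loc}) follows by induction. Finally, (\ref{eq:glob}) follows from (\ref{eq:loc}) and $g\le D/\varepsilon$ if $F\le\varepsilon^2$, and from $\|\Delta x_t\|\le D$ otherwise.
\end{proof}

\begin{thm}[The scheme is RGES]\label{thm:stab}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:det} hold, and let $B<T\le M$ satisfy
\begin{equation}\label{eq:BM}
2cD^2\lambda^B\le\varepsilon^2,\qquad64c^2D^2\eta^M\le\varepsilon^2.
\end{equation}
Then the scheme is RGES with $C_x=C_w=12cD/\varepsilon$ and $\lambda_x=\lambda_w=\sqrt\kappa$, where $\kappa:=2^{-1/(M+T)}$. Moreover,
\begin{equation}\label{eq:gains}
\gamma\le12cg\sqrt M,\qquad\Gamma\le24cD\sqrt M/\varepsilon,
\end{equation}
where the first bound holds with $\varepsilon_0=\varepsilon/(26\sqrt{cM})$.
\end{thm}
\begin{proof}
Define
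\[
\mu_t:=\kappa^t\|e_0\|^2+\sum_{j=0}^{t-1}\kappa^{t-j-1}\|w_j\|^2.
\]
Note that $\mu_j\le\kappa^{j-t}\mu_t$ for $j\le t$.

\emph{Step 1: optimality.} This step follows \cite{Sch23,KraMHE}. For $t\ge1$, let $\tau\le t$ be the last time at which (\ref{eq:cost}) was minimized, and let $r:=\max\{0,\tau-M\}$. The bursts ensure $t-\tau<T$. Hence $t-r<M+T$, and $t-r\ge M$ if $r>0$. Extend the minimizer nominally to a trajectory $\tilde x$ on $[r,t]$, so that $\Delta x_t=e_t$. For $s\in[r,t]$, put
\begin{align*}
E_s&:=\eta^{s-r}\|\Delta x_r\|^2+\sum_{j=r}^{s-1}\eta^{s-j-1}b_j,\\
a_t&:=\eta^{t-r}\|e_r\|^2+\sum_{j=r}^{t-1}\eta^{t-j-1}\|w_j\|^2.
\end{align*}
The true trajectory is feasible at time $\tau$, and there are no samples in $[\tau,t-1]$. So the expression (\ref{eq:cost}), evaluated for $\tilde x$ on $[r,t]$, is at most $a_t$. With $\|\Delta x_r\|^2\le2\|e_r\|^2+2\|\tilde x_r-\hat x_r\|^2$ and $\eta\le\kappa$, we obtain
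\begin{equation}\label{eq:opt}
E_t\le4a_t,\qquad a_t\le\mu_t+\mathbf 1_{r>0}\,\eta^M\|e_r\|^2.
\end{equation}
By (\ref{eq:BM}) and $\|e_r\|\le D$, it follows that
\begin{equation}\label{eq:small}
\mu_t\le\frac{\varepsilon^2}{32c}\quad\Longrightarrow\quad E_t\le\frac{\varepsilon^2}{4c}.
\end{equation}
Since $\eta^T=1/2$, we also have
\begin{equation}\label{eq:half}
E_s+\sum_{j=s}^{s'-1}b_j\le2E_{s'}
\end{equation}
whenever $r\le s\le s'\le t$ and $s'-s\le T$.

\emph{Step 2: a burst restores accuracy.} We claim that $\|e_t\|\le\delta$ if $t$ lies in the $k$th sparse phase and $\mu_j\le\varepsilon^2/(32c)$ on $[q_k,t]$. By induction on $t$, we may assume $\|e_j\|\le\delta$ on $[q_k,t-1]$. As $M\ge T$, we have $r\le kT$. Apply (\ref{eq:det}) on the burst, and then (\ref{eq:BM}), (\ref{eq:half}) and (\ref{eq:small}):
\begin{align*}
\|\Delta x_{q_k}\|^2+\sum_{j=q_k}^{t-1}b_j&\le c\lambda^BD^2+c\sum_{j=kT}^{t-1}b_j\\
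&\le\varepsilon^2/2+2cE_t\le\varepsilon^2.
\end{align*}
Now (\ref{eq:loc}) gives $\|e_t\|\le g\varepsilon=\delta$.

\emph{Step 3: contraction over the horizon.} Suppose that $\mu_t\le\varepsilon^2/(128c)$. Then $\mu_j\le\varepsilon^2/(32c)$ whenever $0\le t-j\le2(M+T)$. By Step 2, $\|e_j\|\le\delta$ at all times $j\in[r,t]$ that belong to a sparse phase. So Lemma~\ref{lem:local} is available throughout the window.

Call $r$ and all $q_k\in[r+1,t]$ \emph{checkpoints}. We show by induction that every checkpoint $q$ satisfies
\begin{equation}\label{eq:check}
\|\Delta x_q\|^2\le2cE_q.
\end{equation}
This is clear for $q=r$. Let $q=q_k>r$, and let $s$ be the preceding checkpoint, so that $q-s\le T$. If $s\ge kT$, then $s=r$, and (\ref{eq:check}) follows from (\ref{eq:det}) and (\ref{eq:half}). If $s<kT$, use (\ref{eq:glob}) on $[s,kT]$ and (\ref{eq:det}) on $[kT,q]$. Since $c\lambda^B(D/\varepsilon)^2\le1/2$, this gives
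\begin{align*}
\|\Delta x_q\|^2&\le\tfrac12\|\Delta x_s\|^2+c\sum_{j=s}^{q-1}b_j\\
&\le cE_s+c\sum_{j=s}^{q-1}b_j\le2cE_q.
\end{align*}

Now let $q$ be the last checkpoint. Then $t-q<T$, and (\ref{eq:small})--(\ref{eq:check}) yield
\[
F:=\|\Delta x_q\|^2+\sum_{j=q}^{t-1}b_j\le4cE_t\le\varepsilon^2.
\]
The interval $[q,t-1]$ consists of part of a sparse phase followed by part of a burst, either of which may be empty. Using (\ref{eq:loc}) on the first part and (\ref{eq:det}) on the second, we get $\|e_t\|^2\le cg^2F\le16c^2g^2a_t$. By (\ref{eq:BM}), $16c^2g^2\eta^M\le1/4$. Hence (\ref{eq:opt}) gives
\begin{equation}\label{eq:contr}
\|e_t\|^2\le\tfrac14\mathbf 1_{r>0}\|e_r\|^2+16c^2g^2\mu_t.
\end{equation}

\emph{Step 4: conclusion.} Let $G:=12cD/\varepsilon$. We prove $\|e_t\|^2\le G^2\mu_t$ by induction, the case $t=0$ being trivial. If $\mu_t>\varepsilon^2/(128c)$, then $\|e_t\|^2\le D^2\le G^2\mu_t$. Otherwise (\ref{eq:contr}) applies, and the claim follows from $\mu_r\le2\mu_t$ and $32c^2g^2\le G^2$. Taking square roots proves RGES.

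If $\mu_j\le\varepsilon^2/(128c)$ for all $j\le t$, the same induction gives $\|e_t\|^2\le(6cg)^2\mu_t$. Finally, $1/(1-\kappa)\le2(M+T)\le4M$, so that $\mu_t\le\|e_0\|^2+4M\max_{j<t}\|w_j\|^2$. This proves (\ref{eq:gains}) with the stated $\varepsilon_0$.
\end{proof}

\section{SAMPLING RATE AND OPTIMAL GAIN}\label{sec:law}
We now tune the scheme to a given rate and show that no other scheme has a smaller small-signal exponent. The converse uses the condition
\begin{equation}\label{eq:int}
f(\mathbb X\times\mathbb U\times\{0\})\subseteq\operatorname{int}\mathbb X.
\end{equation}
It holds automatically if $d$ enters additively and $\mathbb D$ is a neighborhood of the origin in $\mathbb R^n$.

\begin{thm}[Entropy law]\label{thm:law}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:det} hold.
\begin{enumerate}
\item[(i)] For every $\rho\in(0,1]$, the parameters in Section~\ref{sec:scheme} can be chosen so that the scheme has rate $\rho$ and is RGES.
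\item[(ii)] Let $f$ and $h$ be $C^2$. For every $H'>H$ there is $c'$, independent of $\rho$, such that the choice in (i) can be made with $M\le c'\rho^{-3}$ and
\[
\gamma\le c'e^{H'/\rho},\qquad\Gamma\le c'e^{2H'/\rho}.
\]
\item[(iii)] If (\ref{eq:int}) holds, then every scheme of rate $\rho>0$ has
\[
\Gamma\ge\gamma\ge\frac{e^{H/\rho}}{2L\sqrt p}-2.
\]
\end{enumerate}
In particular, if $f$ and $h$ are $C^2$ and (\ref{eq:int}) holds, then
\begin{equation}\label{eq:law}
\lim_{\rho\to0}\rho\ln(1+\gamma^*(\rho))=H,
\end{equation}
and all limit points of $\rho\ln(1+\Gamma^*(\rho))$ as $\rho\to0$ lie in $[H,2H]$.
\end{thm}
\begin{proof}
(i) Fix $\zeta>0$, and increase $\lambda$ until $\lambda^{-n/2}\le e^\zeta$. With $c_0$ from Proposition~\ref{prop:count}, set
\[
\ln\theta:=c_0+(H+5\zeta)/\rho.
\]
Choose $\delta$ according to (\ref{eq:delta}), which determines $\varepsilon$. Let $B$ be the least positive integer allowed by (\ref{eq:BM}). Let $T>B$ be the least integer with
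\[
\zeta T\ge c_0,\qquad\rho\zeta T\ge pB(H+5\zeta).
\]
Finally, let $M\ge T$ be the least integer allowed by (\ref{eq:BM}). By (\ref{eq:count}), the number of samples in a period is at most
\[
\rho\,\frac{(H+3\zeta)T+c_0}{H+5\zeta}+pB\le\rho T.
\]
So the scheme has rate $\rho$, and it is RGES by Theorem~\ref{thm:stab}.

(ii) Choose $\zeta$ with $H+5\zeta<H'$. The Jacobians are now Lipschitz on compact sets, so $\delta$ can be taken proportional to $1/\theta$. Then $g=O(\theta)$ and $1/\varepsilon=O(\theta^2)$. Consequently, $B=O(\rho^{-1})$, $T=O(\rho^{-2})$ and $M=O(\rho^{-3})$, uniformly for $\rho\in(0,1]$. The bounds follow from (\ref{eq:gains}), because $\theta\sqrt M=O(e^{H'/\rho})$.

(iii) We let the measurement noise act as a quantizer, and then use the counting argument behind data-rate theorems \cite{Tat04,Mat19}. Suppose that (\ref{eq:gain}) holds for small signals. Fix $t$, an input sequence $\mathbf u$, and a prior $\hat x_0\in\operatorname{int}\mathbb X$. For small $s>0$, let $x_0$ range over the ball of radius $s/\bar C$ about $\hat x_0$. Take $d=0$, and let $v_j$ round each component of $h(x_j,u_j)$ to a nearest multiple of $s/\sqrt p$. These trajectories are admissible, and $\|v_j\|\le s$. Hence $\|e_j\|\le(1+\bar\gamma)s$ for all $j$.

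If two of these trajectories yield the same samples before time $j$, they have the same $\hat x_j$ and $K_j$. Their states at time $j$ then differ by at most $2(1+\bar\gamma)s$. Given the earlier samples, each new scalar sample therefore takes at most
\[
\Lambda:=2L\sqrt p\,(1+\bar\gamma)+2
\]
values. So $\hat x_t$ takes at most $\Lambda^{\rho t+N_0}$ values, and that many balls of radius $(1+\bar\gamma)s$ cover all the states $x_t$.

Let $\Phi:=\partial_x\varphi_t(\hat x_0,\mathbf u)$. Subtract $\varphi_t(\hat x_0,\mathbf u)$, divide by $s$, and take $s$ small enough. By differentiability, the image of the unit ball under $\Phi/\bar C$ is covered by at most $\Lambda^{\rho t+N_0}$ balls of radius $2+\bar\gamma$. Project onto the $k$ longest axes of this ellipsoid and compare volumes, for each $k$. This gives
\[
\omega(\Phi)\le\big(\bar C(2+\bar\gamma)\big)^n\Lambda^{\rho t+N_0}.
\]
The right-hand side does not depend on $\hat x_0$ or $\mathbf u$. By (\ref{eq:int}), it also bounds $\Omega_{t+1}/\Omega_1$. Thus $H\le\rho\ln\Lambda$, which implies (iii).

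The final assertions follow from (ii) and (iii), since $H'>H$ is arbitrary.
\end{proof}

\begin{rem}
Read in the other direction, (\ref{eq:law}) says that the infimal rate needed for a small-signal gain $\gamma$ is $(H+o(1))/\ln\gamma$ as $\gamma\to\infty$. For $H>0$, halving the rate squares the optimal gain, to leading exponential order. Every $C^2$ sensor that satisfies Assumption~\ref{ass:det} gives the same exponent. In this sense, one such scalar sensor is as good as a free choice among all state coordinates. By Remark~\ref{rem:nec}, the detectability assumption cannot be weakened in (i).
\end{rem}

\begin{rem}
We count scalar samples. If instead each sampling instant delivers the whole output and only instants are counted, Theorem~\ref{thm:law} places the small-signal exponent in $[H/p,H]$. The two conventions agree for a scalar output, as in the example of \cite{KraMHE}.
\end{rem}

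\section{EXAMPLES}\label{sec:ex}
\subsection{THE RANGE OF THE GLOBAL EXPONENT}
The factor two in Theorem~\ref{thm:law} arose from the need to keep linearization errors small. We now show that no scheme can avoid it in general. The reason is that the product of two errors of size $a$ exceeds a noise level below $a^2$. Such a product can start a new error, and many different products can be formed from a few existing errors.

\begin{thm}[Both bounds are sharp]\label{thm:sharp}
Among real analytic, exponentially i-IOSS systems (\ref{eq:sys}) with $p=1$ and $H=\ln2$ that satisfy (\ref{eq:int}), there is
\begin{enumerate}
\item[(i)] a system with $\lim_{\rho\to0}\rho\ln\Gamma^*(\rho)=H$;
\item[(ii)] for every $\zeta>0$, a system with a finite input set and
\[
\liminf_{\rho\to0}\rho\ln\Gamma^*(\rho)\ge(2-\zeta)H.
\]
\end{enumerate}
The state dimension in (ii) depends on $\zeta$.
\end{thm}
\begin{proof}
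In both parts, $\mathbb X=[-2,2]^n$, $\mathbb D=[-1,1]^n$ and $\mathbb V=[-1,1]$.

(i) Take $x_{t+1}=\tanh(2x_t)+d_t$ and $y_t=x_t+v_t$. This system has all the listed properties. Sample at the multiples of $\ell=\lceil1/\rho\rceil$. Put $\hat x_{t+1}=\tanh(2y_t)$ at these times, and $\hat x_{t+1}=\tanh(2\hat x_t)$ otherwise. Then $\Gamma\le2^{\ell+1}$, which matches Theorem~\ref{thm:law}(iii).

(ii) \emph{The system.} Fix integers $k\ge1$ and $m\ge2$. Take a complete binary tree of height $k$, with $s=2^{k+1}-1$ nodes, and attach $m$ state coordinates to each node. Put $Q:=sm^2$, and fix $a\in(0,1)$ with $2a^{6Q}>1$.

An input value selects one \emph{active} coordinate $o$. Unless $o$ belongs to a leaf, the input also selects a pair $(i,j)$ of coordinates, one from each child of the node of $o$. With superscripts denoting coordinates, the system is
\begin{align*}
x^o_{t+1}&=\tanh(2x^o_t+x^i_tx^j_t)+d^o_t,\\
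x^l_{t+1}&=\tanh(ax^l_t)+d^l_t\qquad(l\ne o),\\
y_t&=x^o_t+v_t,
\end{align*}
where the product is omitted at leaves. Encoding the input values as unit vectors makes $f$ and $h$ analytic, and (\ref{eq:int}) is clear.

The absolute difference of two trajectories in any coordinate is, after one step, at most
\begin{itemize}
\item $a$ times its previous value, plus
\item four times the largest such difference in the children of its node, plus
\item $2|\Delta y|+3\|w-\tilde w\|$.
\end{itemize}
Induction on the height shows that the system is exponentially i-IOSS.

The Jacobians are triangular. Their diagonal entries lie in $[0,1]$, except for one that lies in $[0,2]$. Rescaling the coordinates according to their height makes the off-diagonal part uniformly as small as we wish, and a linear change of coordinates does not affect the limit (\ref{eq:H}). Hence $H\le\ln2$. The origin with a constant input gives equality.

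\emph{The input.} Consider any scheme of rate $\rho$ with finite global gain. Run it with $x_0=\hat x_0=0$ and $w=0$. For every input, the state, the samples and the estimates are then zero. Put
\[
\beta:=\frac{m-1}{m-1+s},
\]
and let $\ell$ be the largest integer with $\rho\ell<\beta$. We take $\rho$ small, so that $\ell$ is large. An \emph{attempt} holds one input value for $\ell$ steps. It \emph{succeeds} if the scheme takes no sample during these steps.

We build the input in rounds. A round visits the nodes once each, children before parents. At a node, it makes attempts with the first coordinate active until one succeeds, then with the second, and so on. At an inner node, every attempt uses a pair $(i,j)$ that has not yet been used there in this round. The round moves to the next node after $m$ successes. If $m^2$ attempts at a node yield fewer than $m$ successes, the round is aborted and a new one starts. A round thus lasts at most $Q\ell$ steps.

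An aborted round contains at least $m^2-m$ failures and at most $sm$ successes. So at least a fraction $\beta$ of its attempts contain a sample. If every round were aborted, the scheme would take at least $\beta/\ell>\rho$ samples per step in the long run, which is impossible. Hence some round is completed. We fix the input up to the end of that round.

\emph{A hidden trajectory.} Mark one coordinate of the root. Its successful attempt in the completed round names one coordinate in each child. Mark these, and continue down the tree. Every node then has exactly one marked coordinate. For each marked leaf coordinate, apply a process disturbance $\epsilon\in(0,1]$ to that coordinate at the first step of its successful attempt. Set all other disturbances to zero and start from $x_0=0$. Then $\max_t\|w_t\|=\epsilon$, and all states are nonnegative.

We claim that unmarked coordinates remain zero, and that a marked coordinate remains zero until its successful attempt starts. This is clear at leaves. At an inner node, every other attempt of the round uses a pair that differs from the marked pair. By induction on the height, one factor of its product is zero, which proves the claim. After its success, a coordinate is not active again in the round. Therefore every failed attempt has zero output. By induction on time, the scheme takes the same samples as on the zero trajectory, and all its estimates are zero.

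\emph{Its size.} Choose $\bar z\in(0,1)$ with $\tanh z\ge\min\{\bar z,az\}$ for all $z\ge0$. Suppose that the successful attempt of a marked coordinate starts with a disturbance or a product of size at least $z$. Since $2a\ge1$, the coordinate is at least
\[
\min\{\bar z,\,2^{\ell-1}a^\ell z\}
\]
at the end of the attempt. Each later step reduces this lower bound by at most the factor $a^2$. For the rest of the round, the coordinate is thus at least
\[
\min\{\bar za^{2Q\ell},\,g_\ell z\},\qquad g_\ell:=2^{\ell-1}a^{2Q\ell}.
\]
Since $2a^{6Q}>1$, we have $g_\ell^{-1/2}\le\bar za^{2Q\ell}$ for large $\ell$. Choose
\[
\epsilon:=g_\ell^{-2+2^{-k}},\qquad z_i:=g_\ell^{-1+2^{i-k}}.
\]
Then $z_0=g_\ell\epsilon$, $z_{i+1}=g_\ell z_i^2$ and $z_k=1$. Moreover, $z_i\le g_\ell^{-1/2}$ for $i<k$. By induction, a marked coordinate at height $i<k$ is at least $z_i$ from the end of its successful attempt to the end of the round. The marked root coordinate therefore reaches $\min\{\bar z,1\}=\bar z$.

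Since the estimate is zero and $e_0=0$, we conclude that $\Gamma\ge\bar z/\epsilon$. As $\rho\ell\to\beta$, this gives
\[
\liminf_{\rho\to0}\rho\ln\Gamma^*(\rho)\ge(2-2^{-k})\,\beta\ln(2a^{2Q}).
\]
The right-hand side exceeds $(2-\zeta)\ln2$ if we choose first $k$ large, then $m$ large, and then $a$ close to one.
\end{proof}

\subsection{PREASSIGNED SCHEDULES AND NONSMOOTH SYSTEMS}
The last result shows that Theorem~\ref{thm:law} needs both feedback in the sampling rule and some regularity beyond Lipschitz continuity.

\begin{prop}\label{prop:nec}
For every $\rho\in(0,1)$, there are exponentially i-IOSS systems without inputs of the following two kinds.
\begin{enumerate}
\item[(i)] The maps $f,h$ are $C^\infty$, and every scheme of rate $\rho$ whose sets $K_t$ are fixed in advance has $\gamma=\infty$.
\item[(ii)] The maps $f,h$ are Lipschitz, $n=p=1$, and every scheme of rate $\rho$ has $\gamma=\infty$.
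\end{enumerate}
\end{prop}
\begin{proof}
In both parts, each disturbance component ranges over $[-1,1]$, and $\mathbb X=[-3,3]^n$.

(i) Choose $a>1$ with $a^{1-\rho}>2^\rho$. Let $\psi$ be smooth, equal to $0$ on $I=[-\frac32,-\frac12]$, and equal to $a$ on $J=[\frac12,\frac32]$. With $x=(\xi,z)$, consider
\begin{align*}
f(x,d)&=\big(2\sin(\pi\xi),\ \tanh(z/2+\psi(\xi)z)\big)+d,\\
h(x)&=\big(\xi,\ \psi(\xi)z\big).
\end{align*}
Substituting $h(x)=y-v$ into $f$ leaves a contraction in $x$. So the system is exponentially i-IOSS.

The map $\xi\mapsto2\sin(\pi\xi)$ sends each of $I$ and $J$ onto $[-2,2]$. By nested compact sets, some nominal orbit $\xi_t$ lies in $I$ at all sampling instants and in $J$ at all other times. Along it, the samples do not depend on $z_0$. If $\gamma<\infty$, the prior $(\xi_0,0)$ therefore yields the estimates $(\xi_t,0)$ for every $z_0$. However, at $z_0=0$,
\[
\partial z_t/\partial z_0\ge a^t(2a)^{-\rho t-N_0}\to\infty.
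\]
This contradicts (\ref{eq:gain}) with $w=0$.

(ii) Choose an integer $l\ge1$ with $l/(l+1)>\rho$. For $k\in\mathbb Z$, let $I_k=8^k[1,2]$ and $J_k=8^k[3,4]$. Let $f_0$ be the odd function that interpolates linearly between the values
\[
f_0(8^k)=8^{k-1},\qquad f_0(2\cdot8^k)=4\cdot8^{k-1}.
\]
Its Lipschitz constant is $3/8$. Let $h$ be odd and piecewise linear with nodes $8^k\{1,2,3,4\}$, such that $h=0$ on $I_k$ and $f_0+h$ maps $J_k$ increasingly onto $8^{k+l}[1,4]$. Since $h(8x)=8h(x)$, it is Lipschitz. Put
\[
f(x,d)=\operatorname{sat}(f_0(x)+h(x))+d,
\]
where $\operatorname{sat}$ is the projection onto $[-1,1]$. As in (i), the system is exponentially i-IOSS.

Run a scheme of rate $\rho$ with $\gamma<\infty$ on the zero trajectory with prior zero. Its estimates are zero. Let $N_t$ be its number of samples before time $t$. The image of $I_k$ under $f_0+h$ contains $I_{k-1}\cup J_{k-1}$, and that of $J_k$ contains $I_{k+l}\cup J_{k+l}$. For every $t$, there are thus arbitrarily small $x_0>0$ whose nominal orbit before time $t$ is unsaturated, lies in an interval $I_k$ at each sampling instant, and lies in an interval $J_k$ otherwise. Such an orbit produces the same zero samples, while
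\[
x_t/x_0\ge\tfrac14\,8^{\,lt-(l+1)N_t}\to\infty.
\]
This again contradicts (\ref{eq:gain}).
\end{proof}

For the system in (i), no fixed schedule of rate $\rho$ admits an RGES estimator. By Theorem~\ref{thm:law}, self-triggered sampling admits one at every positive rate.

\section{CONCLUSION}
For $C^2$ exponentially detectable systems on compact sets that satisfy (\ref{eq:int}), the best small-signal gain at sampling rate $\rho$ has the exact exponent $H/\rho$. Sample-based MHE attains this exponent, while being RGES, when its samples are selected by a Riccati recursion along its own estimates together with occasional bursts. Large disturbances can at most double the exponent, and there are systems for which they come arbitrarily close to doing so. The results concern deterministic schemes and worst-case disturbances, and the upper bounds assume that the MHE problem is solved to global optimality. We have not determined where in $[H,2H]$ the global exponent of a general given system lies.

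\end{document}
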